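# Global Attraction of the Greedy Primal-Dual Dynamic System: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stolyar's Greedy Primal-Dual (GPD) algorithm controls a queueing network so as to maximize a utility while keeping the queues stable. Its asymptotic optimality rests on a theorem about a limiting dynamic system. For a convex compact control set, a concave continuously differentiable utility, and a Slater-type non-degeneracy condition, the theorem says that the primal variables approach the optimal set and the dual variables converge to an optimal point. The attraction to the saddle set is uniform over compact sets of initial states.

We give a short, self-contained proof of the whole theorem. It consists of one differential inequality, applied twice. It needs neither the Kuhn-Tucker theorem, nor the geometry of normal cones, nor compactness of the family of trajectories. With a small change, it also shows that non-degeneracy can be replaced by the existence of an optimal dual solution.

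*Key words and phrases:* Greedy Primal-Dual algorithm, Queueing networks, Convex optimization, Dual function, Uniform attraction

## 1 Introduction

### 1.1 The problem

Let $V\subset R^N$ be convex and compact, and let $H$ be concave and continuously differentiable. Consider maximizing $H$ over the points of $V$ whose components are all non-positive. Stolyar [8] associated with this problem the dynamic system

$$x'=v-x,\qquad q'=v\ \text{ (reflected at }0),\qquad v\in\arg\max_{u\in V}\,(\nabla H(x)-q)\cdot u .$$

It describes the fluid limits of a network under the GPD algorithm. The vector $x$ holds running averages of the controls, and $q$ holds rescaled queue lengths.

The main result of [8] is its Theorem 2. It states that, if some point of $V$ has all components strictly negative, then $x(t)$ approaches the set of optimal solutions and $q(t)$ converges to an optimal solution of the dual problem. Moreover, the attraction of $(x(t),q(t))$ to the saddle set is uniform over compact sets of initial states.

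The function $H$ need not be strictly concave, $V$ need not be a polyhedron, $x(0)$ need not lie in $V$, and neither optimal solution need be unique. We prove the theorem in this generality.

### 1.2 Informal description of the proof

Let $D(y)=\max_{u\in V}[H(u)-y\cdot u]$ be the dual function, and let $D^*$ be its minimum over $y\ge0$. For a vector $p\ge 0$, let $a_p$ be the gap $D^*-[H(x)-p\cdot x]$, up to a correction of order $e^{-t}$. The greedy rule and concavity give

$$\frac{d}{dt}\Big[a_p+\tfrac12\|q-p\|^2\Big]\le -a_p-[D(q)-D^*].$$

We first apply this with $p$ dual optimal. The bracket on the left is then non-negative and non-increasing. Summing over a finite net of dual optimal points shows that one of the brackets becomes small by a time that does not depend on the trajectory. From then on $q$ is trapped near that point, so $q$ converges uniformly.

We then apply it with an arbitrary $p\ge0$. Since $\|q-p\|^2$ now converges, the inequality gives $\limsup a_p\le 0$. Large $p$ force the limit points of $x$ to be feasible, and $p=0$ forces them to be optimal.

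### 1.3 Discussion

In [8], convergence and uniformity are proved separately.

* Convergence takes Lemmas 2-8 and 20, Proposition 1, and an estimate on normal and polar cones (Section 6.3 there). It is shown in turn that $x$ approaches the maximizers of a Lagrangian, that the limit points of $q$ satisfy the Kuhn-Tucker conditions, that $x$ becomes feasible, and that $x$ becomes optimal.
* Uniformity takes compactness and shift invariance of the family of trajectories (from Lemmas 9-13), then Lemmas 14-16, and a final argument by contradiction.

Here three short lemmas give both statements at once, and no result of [8] is assumed.

The Lyapunov functions themselves are Stolyar's. Up to sign and the term $D^*+Ce^{-t}$, our $E_p$ is his $F^*$ when $p$ is dual optimal, and his $F$ when $p=0$. We differentiate it as in his Lemmas 3 and 5, and our estimate (8) corresponds to his Lemma 20. The simplification comes from three changes.

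1. In [8] the greedy control is compared with a fixed optimal point. We compare it with a maximizer of the Lagrangian at the *current* $q(t)$. This produces the term $D(q)-D^*$, which replaces the Kuhn-Tucker conditions and the cone estimate.
2. A finite net of dual solutions replaces all compactness arguments in the space of trajectories.
3. Allowing every $p\ge 0$ merges the proofs of feasibility and optimality.

Each of these devices has a history in other settings. Bounding the drift of $\|q-p\|^2$ by dual values is the basic estimate for dual subgradient methods (cf. [5], and [3] for queues). Testing against an arbitrary multiplier is standard in the analysis of averaged primal-dual iterates (cf. [1]). The trapping argument is of Fejér-Opial type [6], and total boundedness is used to make such arguments quantitative in [4] and, in continuous time, in [2].

Among later works on GPD, Valls and Leith [10] relate it to dual subgradient methods, and Wei and Neely [11] treat it as a Frank-Wolfe method. Both assume a Lipschitz gradient and bound the error of time-averaged iterates in discrete time, which is a different conclusion from the one considered here. The drift inequality (17) of [11] is a discrete counterpart of our Lemma 1 with $p=0$ and without the term $D(q)-D^*$. Stolyar [9] extended the algorithm to nonlinear convex constraints. We know of no earlier simplification of the proof in [8], although we have not been able to examine the full text of [9].

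### 1.4 Layout of the rest of the paper

Section 2 fixes notation. Sections 3.1-3.3 state the problem, the dynamics and the theorem. The proof occupies Sections 3.4-3.5, and Section 3.6 gives extensions. The Appendix checks that our definition of a trajectory covers the integral form used in [8].

## 2 Basic Notation

We write $R^N_+$, $R^N_-$ and $R^N_{--}$ for the sets of vectors in $R^N$ whose components are all non-negative, non-positive and strictly negative, respectively. The scalar product is $x\cdot y$, the Euclidean norm is $\|x\|$, and $\rho(x,A)$ is the distance from $x$ to a set $A$. By $x(t)\to A$ we mean $\rho(x(t),A)\to0$.

For real $\xi$, we put $[\xi]^+_\eta=\xi$ when $\eta>0$, and $[\xi]^+_\eta=\max\{\xi,0\}$ when $\eta=0$. Absolute continuity on $[0,\infty)$ is understood on each bounded interval.

## 3 Global Attraction of GPD-Trajectories

### 3.1 Optimization Problem

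Let $V\subset\tilde V\subseteq R^N$, where $V$ is convex and compact and $\tilde V$ is convex and open. Let $H$ be concave and continuously differentiable on $\tilde V$. The primal and dual problems are

$$\max_{u\in V\cap R^N_-}H(u)\qquad\text{and}\qquad \min_{y\in R^N_+}D(y),\quad\text{where } D(y)\doteq\max_{u\in V}\,[H(u)-y\cdot u]. \tag{1}$$

Their sets of optimal solutions are $V^*$ and $Q^*$, and $D^*$ is the optimal dual value. The non-degeneracy condition is

$$V\cap R^N_{--}\ne\emptyset. \tag{2}$$

Since $V$ is bounded, $D$ is Lipschitz continuous. Under (2), some $\hat u\in V$ has all components at most $-c<0$, so $D(y)\ge H(\hat u)+c\|y\|$ on $R^N_+$. Hence *$D$ attains its minimum on every non-empty closed subset of $R^N_+$, and $Q^*$ is non-empty and compact.*

The only duality relation we need is

$$H(u)\le D^*\quad\text{for all } u\in V\cap R^N_- . \tag{3}$$

It holds because $H(u)\le H(u)-y\cdot u\le D(y)$ for such $u$ and all $y\in R^N_+$.

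### 3.2 Dynamic System Definition

A *GPD-trajectory* is a pair of absolutely continuous functions $x:[0,\infty)\to\tilde V$ and $q:[0,\infty)\to R^N_+$ such that, for almost all $t$,

$$x'(t)=v(t)-x(t), \tag{4}$$

$$q_n'(t)=[v_n(t)]^+_{q_n(t)},\quad n=1,\dots,N, \tag{5}$$

where

$$v(t)\in\arg\max_{u\in V}\,[\nabla H(x(t))-q(t)]\cdot u. \tag{6}$$

In [8], condition (5) is first stated through the reflection mapping. That form implies (5), as the Appendix shows.

### 3.3 Global Attraction Result

**Theorem 1** (Stolyar [8, Theorem 2]). *Assume (2).*

*(i) Every GPD-trajectory satisfies $x(t)\to V^*$ and $q(t)\to q^*$ as $t\to\infty$, for some $q^*\in Q^*$.*

*(ii) If $V^\square\subset\tilde V$ and $Q^\square\subset R^N_+$ are compact, then $(x(t),q(t))\to V^*\times Q^*$ uniformly over all GPD-trajectories with $(x(0),q(0))\in V^\square\times Q^\square$.*

**Remark 1.** We prove slightly more than (ii): the distance from $q(t)$ to its own limit $q^*$ tends to $0$ uniformly.

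**Remark 2.** The existence of GPD-trajectories and their role as fluid limits are separate results (Theorems 1 and 3 of [8]). We neither use nor reprove them.

### 3.4 Preliminary Observations

Assume (2), fix $V^\square$ and $Q^\square$, and let $\Phi$ be the family of GPD-trajectories starting in $V^\square\times Q^\square$. "Uniformly" will mean uniformly over $\Phi$. Let $K$ be the convex hull of $V\cup V^\square$, which is a compact subset of $\tilde V$.

Solving (4) gives, for $t>0$,

$$x(t)=e^{-t}x(0)+(1-e^{-t})w(t),\qquad w(t)\doteq\frac{\int_0^te^sv(s)\,ds}{\int_0^te^s\,ds}. \tag{7}$$

The vector $w(t)$ is an average of points of $V$, so it lies in $V$. Therefore

$$x(t)\in K\quad\text{and}\quad \rho(x(t),V)\le e^{-t}\operatorname{diam}K,\qquad t\ge0. \tag{8}$$

The functions $u\mapsto H(u)-p\cdot u$ with $p\in Q^*$ are at most $D^*$ on $V$, and they have a common Lipschitz constant $L$ on $K$. Put $C=L\operatorname{diam}K$. For a trajectory in $\Phi$ and *any* $p\in R^N_+$, define

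$$a_p(t)\doteq D^*+Ce^{-t}-H(x(t))+p\cdot x(t),\qquad b_p(t)\doteq\tfrac12\|q(t)-p\|^2,\qquad E_p\doteq a_p+b_p .$$

These functions are absolutely continuous, and for fixed $p$ their initial values are uniformly bounded. By (8) and the choice of $C$,

$$a_p(t)\ge0\quad\text{for all } p\in Q^*,\ t\ge0. \tag{9}$$

**Lemma 1.** *For every $p\in R^N_+$ and almost all $t$,*

$$E_p'(t)\le-a_p(t)-[D(q(t))-D^*]. \tag{10}$$

**Proof.** By (5), for each $n$ either $q_n'=v_n$, or else $q_n=0$ and $q_n'>v_n$. In both cases $(q_n-p_n)(q_n'-v_n)\le0$, so

$$b_p'\le(q-p)\cdot v .$$

The term $Ce^{-t}$ cancels in $a_p'+a_p$, and (4) gives

$$a_p'+a_p=D^*-H(x)-\nabla H(x)\cdot(v-x)+p\cdot v .$$

Add these two relations, and then use (6) and the concavity of $H$:

$$\begin{aligned}
E_p'+a_p&\le D^*-\big[H(x)+\nabla H(x)\cdot(v-x)-q\cdot v\big]\\
&=D^*-\max_{u\in V}\big[H(x)+\nabla H(x)\cdot(u-x)-q\cdot u\big]\\
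&\le D^*-\max_{u\in V}\big[H(u)-q\cdot u\big]=D^*-D(q).\qquad\blacksquare
\end{aligned}$$

### 3.5 Proof of Theorem 1

**Lemma 2.** *The functions $q$ are uniformly bounded. Each has a limit $q^*\in Q^*$, and $\|q(t)-q^*\|\to0$ uniformly.*

**Proof.** For $p\in Q^*$, relations (9) and (10) show that $E_p$ is non-increasing and $0\le b_p\le E_p$. In particular $b_p(t)\le E_p(0)$, which gives the uniform bound.

Fix $\epsilon>0$. Choose a finite set $P\subseteq Q^*$ such that the open balls of radius $\epsilon$ centered at its points cover $Q^*$. The part of $R^N_+$ outside these balls is closed and disjoint from $Q^*$. Hence $D\ge D^*+\delta$ there, for some $\delta\in(0,\epsilon^2/2]$. Put

$$S\doteq\sum_{p\in P}E_p\ge0,\qquad\text{and fix}\quad T>\frac1\delta\,\sup_\Phi S(0).$$

We claim that each trajectory in $\Phi$ has $E_p(T)<\epsilon^2$ for some $p\in P$. Otherwise, by monotonicity, $E_p\ge\epsilon^2$ on $[0,T]$ for all $p\in P$. At each $t\le T$ there are then two possibilities.

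* The point $q(t)$ lies outside all the balls. Then $D(q(t))-D^*\ge\delta$.
* It lies in the ball centered at some $p\in P$. Then $a_p(t)=E_p(t)-b_p(t)\ge\epsilon^2/2\ge\delta$.

By (9) and (10), at almost every $t\le T$ some term of $S$ has derivative at most $-\delta$, and no term has a positive derivative. Thus $S(T)\le S(0)-\delta T<0$, which is impossible.

For the $p$ given by the claim,

$$\|q(t)-p\|^2\le2E_p(t)\le 2E_p(T)<2\epsilon^2\qquad\text{for all } t\ge T .$$

Here $\epsilon$ is arbitrary, and $T$ does not depend on the trajectory. So $q(t)$ satisfies the Cauchy criterion uniformly, and its limit lies in the closed set $Q^*$. ∎

**Lemma 3.** *We have $x(t)\to V^*$ uniformly.*

**Proof.** Fix any $p\in R^N_+$, and put $r(t)\doteq b_p(t)-\frac12\|q^*-p\|^2$. By Lemma 2, $r$ is uniformly bounded and tends to $0$ uniformly. Since $D(q)\ge D^*$, inequality (10) gives $(a_p+r)'+(a_p+r)\le r$. Multiplying by $e^t$ and integrating, we get

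$$a_p(t)+r(t)\le e^{-t}[a_p(0)+r(0)]+\int_0^te^{s-t}r(s)\,ds .$$

The right side tends to $0$ uniformly (split the integral at $t/2$). Therefore

$$\limsup_{t\to\infty}\ \sup_\Phi\, a_p(t)\le0\qquad\text{for each } p\in R^N_+ . \tag{11}$$

Since all $x(t)$ lie in the compact set $K$, it suffices to show that $\bar x\in V^*$ whenever $\bar x=\lim_i x^{(i)}(t_i)$, with $(x^{(i)},q^{(i)})\in\Phi$ and $t_i\to\infty$. By (8) we have $\bar x\in V$, and by (11),

$$H(\bar x)-p\cdot\bar x\ge D^*\qquad\text{for all } p\in R^N_+ .$$

Letting one component of $p$ tend to infinity shows that the same component of $\bar x$ is non-positive, so $\bar x\in V\cap R^N_-$. Taking $p=0$ gives $H(\bar x)\ge D^*$. By (3), $\bar x\in V^*$. ∎

Lemmas 2 and 3 give statement (ii). Applied with $V^\square=\{x(0)\}$ and $Q^\square=\{q(0)\}$, they give statement (i). This proves Theorem 1. ∎

### 3.6 Generalizations of Theorem 1

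#### 3.6.1 Degenerate Problems

*Theorem 1 remains true if (2) is replaced by the weaker condition $Q^*\neq\emptyset$.*

To see this, fix $p_0\in Q^*$. Lemma 1 holds for every value of $C$, and we first choose $C$ so that (9) holds for $p_0$ alone. Then $b_{p_0}(t)\le E_{p_0}(0)$. So all the $q(t)$, over all trajectories in $\Phi$, lie in a compact set $Y\subset R^N_+$, which we take to contain $p_0$.

Now repeat the proof with $Q^*\cap Y$ in place of $Q^*$ in the choice of $C$, in (9) and in Lemma 2. Choose $\delta$ using only the part of $Y$ outside the balls, which is compact and disjoint from $Q^*$. (If that part is empty, take $\delta=\epsilon^2/2$.) The proof of Lemma 3 is unchanged.

In particular, *when $V$ is a polyhedron, as in the network model of [8], feasibility $V\cap R^N_-\ne\emptyset$ suffices.* Indeed, the normal cone to an intersection of two polyhedra at a common point is the sum of their normal cones [7, Corollary 23.8.1]. So at a point $v^*\in V^*$ we can write $\nabla H(v^*)=\nu+y$, where $\nu$ is normal to $V$ at $v^*$, $y\in R^N_+$ and $y\cdot v^*=0$. By concavity, $v^*$ maximizes $H(u)-y\cdot u$ over $V$. Thus $D(y)=H(v^*)$, and $y\in Q^*$ by (3).

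#### 3.6.2 Free Variables and Weighted Queue Lengths

The proof also covers the two variants in Section 3.8 of [8].

In the first, the constraint $u_n\le0$ is dropped for some indices $n$, and $q_n\equiv0$ for those indices. Replace $R^N_+$ throughout by its face on which these components vanish. The last step of Lemma 3 then yields exactly the remaining constraints.

In the second, $q$ is replaced in (6) and in the conclusions by $y=(\gamma_1q_1,\dots,\gamma_Nq_N)$, with fixed weights $\gamma_n>0$. As in [8], take $b_p=\frac12\sum_n(y_n-p_n)^2/\gamma_n$. Then $b_p'\le(y-p)\cdot v$, and the proof applies to $y$, with balls taken in this weighted norm.

## 4 Appendix: The Integral Form of (5)

In [8], a GPD-trajectory is a triple $(x,q,f)$ of absolutely continuous functions. It satisfies $x(t)\in\tilde V$, (4) and (6), together with $f'=v$ almost everywhere, $f(0)=q(0)\in R^N_+$, and

$$q_n(t)=f_n(t)-m_n(t),\qquad m_n(t)\doteq\min\Big\{0,\ \min_{0\le s\le t}f_n(s)\Big\}.$$

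Thus $q_n\ge0$, and $m_n$ is non-increasing. Following the proof of Lemma 1 of [8], we check (5) at every $t>0$ where $q$ and $f$ are differentiable and $f'(t)=v(t)$. Almost every $t$ is of this kind.

If $q_n(t)>0$, then $f_n(t)>m_n(t)$. By continuity $m_n$ is constant near $t$, so $q_n'(t)=v_n(t)$.

If $q_n(t)=0$, then $t$ minimizes $q_n$, so $q_n'(t)=0$ and $v_n(t)=m_n'(t)\le0$. Hence $q_n'(t)=\max\{v_n(t),0\}$. ∎
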